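# Column-action methods with varying relaxation parameters: a sharp convergence threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Sequential block-column iteration is known to reach a least squares solution of a matrix problem when its relaxation parameters are constant. We determine how irregularly the parameters may vary if convergence is to hold for all bounded operators between Hilbert spaces. The $q$ blocks are visited cyclically, the weights are fixed and normalized, a least squares solution is assumed to exist, and the parameters tend to a limit $\omega\in(0,2)^q$. Finite $s$-variation of the parameters then guarantees norm convergence if and only if $s$ is below an explicit number $s_*(\omega)$. For $q\ge3$ and parameters tending to one, $s_*=q/(q-2)$. Below the threshold the error obeys a bound that is independent of the operator. At the threshold, block-SOR can produce unbounded iterates.

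**Keywords** Block-iteration · Column-action methods · Non-stationary iteration · SOR · Ill-posed problems · Convergence

**Mathematics Subject Classification** 65F10 · 65J20 · 65R32

## 1 Introduction

Column-action methods solve a linear problem
$$Ax\approx b,\qquad A=(A_1\ A_2\ \cdots\ A_q),\tag{1}$$
by correcting one block of unknowns at a time. In tomography, $A$ approximates an operator whose range is not closed. It is therefore of interest to have results that hold for the operator itself, or uniformly over its discretizations.

Elfving, Hansen and Nikazad [2, Proposition 3], using a theorem of Keller [10], proved convergence to a least squares solution for every matrix when the relaxation parameters are constant and admissible. For iteration-dependent parameters they treated the SOR weights, and obtained convergence of the iterates when $A$ has full column rank [2, Proposition 4]. For SOR parameters in a compact subset of $(0,2)$, the rank condition can be removed by applying to the residuals the absolute convergence theorem of Güntürk and Thao [6]. The constants in that theorem depend on angles between subspaces, and so are not uniform in $A$.

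Less is known for operators. Rabanser, Neumann and Haltmeier [14] allow varying step sizes but require a tensor product structure. Jin and Liu [9] study random block selection, and describe the regularization property of the cyclic method for general operators as open.

Here we consider the cyclic method for general operators, general weights and varying parameters. Our main result, Theorem 1, gives the exact range of $s$ for which finite $s$-variation of the parameters ensures convergence. It contains [2, Proposition 3] as the case of matrices and constant parameters. Its negative half shows that the full-rank SOR result of [2] does not extend to injective operators.

Several of the tools have a history. Sectorial operators were applied to row-action methods in [11]. Square-sum estimates that grow like a power of the number of terms appear for Galerkin projections in [4], [5]. Multipliers of finite $s$-variation, and their decomposition into step functions, are classical [8], [1]. Our counterexample uses weights of Helson–Szegő type [7], Wiener–Hopf factorization and a Weierstrass sum. A counterexample at a critical time regularity, for a different question about parabolic equations, is given in [3].

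Section 2 describes the algorithm and states the theorem. Sections 3 and 4 prove its two halves, with one construction deferred to Appendix A. Section 5 gives consequences for loping and noisy data.

All spaces are real Hilbert spaces, complexified when needed, and $\mathcal N(A)$ and $\mathcal R(A)$ are the null space and range of $A$. For $1\le s<\infty$, the $s$-variation of a sequence is
$$V_s(m)=\sup_{k_0<k_1<\dots<k_n}\Big(\sum_{j=1}^n|m(k_j)-m(k_{j-1})|^s\Big)^{1/s}.$$
It is nonincreasing in $s$, so a larger $s$ admits rougher sequences.

## 2 Block-Column Iteration with Varying Relaxation

### 2.1 The Algorithm

Let $A_i:X_i\to Y$ be bounded, $X=X_1\times\dots\times X_q$ and $Ax=\sum_iA_ix_i$. The weights $M_i$ are bounded, self-adjoint, positive and boundedly invertible. We scale them so that
$$\|A_iM_iA_i^*\|\le1,\qquad i=1,\dots,q,\tag{2}$$
and put $\|x\|_M^2=\sum_i\langle M_i^{-1}x_i,x_i\rangle$. With equality in (2), the admissible range of the parameters in [2] is $(0,2)$.

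**Algorithm BCI** (cf. [2])

> Choose $x^0\in X$ and set $r=b-Ax^0$.
> For $k=0,1,2,\dots$
> &emsp;For $i=1,\dots,q$
> &emsp;&emsp;$x_i^{k+1}=x_i^k+\omega_i(k)M_iA_i^*r$
> &emsp;&emsp;$r\leftarrow r-A_i(x_i^{k+1}-x_i^k)$
> &emsp;End
> End

Let $L$ be the strictly block-lower triangular part of $H=A^*A$. Multiplying the $i$th update by $(\omega_i(k)M_i)^{-1}$ shows, as in [2, Proposition 1], that one cycle is
$$B_k(x^{k+1}-x^k)=A^*(b-Ax^k),\qquad B_k=\operatorname{blockdiag}\big((\omega_i(k)M_i)^{-1}\big)+L.\tag{3}$$

### 2.2 The Critical Exponent

For $\omega\in(0,2)^q$ define $q\times q$ matrices
$$Q=\operatorname{diag}(a_i),\quad a_i=\frac1{\omega_i}-\frac12,\qquad S_{il}=\tfrac12\operatorname{sign}(i-l).$$
Let $\varphi\in[0,\pi/2)$ be the smallest angle such that
$$|u^*Su|\le\tan\varphi\;u^*Qu\quad\text{for all }u\in\mathbb C^q\text{ with }\textstyle\sum_iu_i=0.\tag{4}$$
Put $\alpha=2\varphi/\pi$ and $s_*(\omega)=1/\alpha\in(1,\infty]$.

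**Proposition 1** *If $q\le2$ then $\varphi=0$. If $q\ge3$ then $\varphi$ is the unique solution in $(0,\pi/2)$ of*
$$\sum_{i=1}^q\arctan\Big(\frac{\omega_i}{2-\omega_i}\cot\varphi\Big)=\pi.\tag{5}$$

*Proof* The case $q=1$ is trivial. Otherwise $\tan\varphi$ is the largest real $t$ for which $Su=\mathrm itQu+c\mathbf 1$, $\sum u_i=0$, has a solution with $u\ne0$ and $c\in\mathbb C$. These values of $t$ are symmetric about zero, by conjugation. With $v_i=u_1+\dots+u_i-c$ the equations read
$$\tfrac12(v_{i-1}+v_i)=\mathrm ita_i(v_i-v_{i-1}),\qquad v_q=v_0.$$
For $t>0$ this gives $v_i=v_{i-1}\exp\big(-2\mathrm i\arctan\frac1{2ta_i}\big)$. A nontrivial solution therefore exists exactly when $\sum_i\arctan\frac1{2ta_i}\in\pi\mathbb Z$. As $t$ runs through $(0,\infty)$, this sum decreases strictly from $q\pi/2$ to $0$, and both claims follow. ∎

**Theorem 1** *Let $\omega\in(0,2)^q$ and $1\le s<\infty$. Let $\mathcal V$ be the class of sequences $\omega(k)\in(0,2)^q$ with limit $\omega$ and finite $s$-variation.*

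*(a) Let $s<s_*(\omega)$ and take any sequence in $\mathcal V$. If (2) holds and (1) has a least squares solution $x^+$, then Algorithm BCI converges in norm to a least squares solution from every $x^0$. Moreover,*
$$\|x^k-x^+\|_M\le C\|x^l-x^+\|_M,\qquad k\ge l\ge0,\tag{6}$$
*where $C$ depends only on $q$ and the parameter sequence.*

*(b) Let $s\ge s_*(\omega)$. There are a sequence in $\mathcal V$, an injective $A$ with $I\le A_i^*A_i\le2I$, and an $x^0$, such that Algorithm BCI with $b=0$ and $M_i=(A_i^*A_i)^{-1}$ has unbounded iterates. For this sequence, no constant $C$ makes (6) valid for all matrices of full column rank. If $\omega_1=\dots=\omega_q$, the sequence can be chosen with $\omega_1(k)=\dots=\omega_q(k)$.*

## 3 Convergence Analysis

Replacing $A_i$ by $A_iM_i^{1/2}$ and $x_i$ by $M_i^{-1/2}x_i$, we may assume that $M_i=I$ and $\|A_i\|\le1$. Fix exponents
$$\alpha<\gamma<\beta<1/s.$$
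In this section $C$ denotes constants that depend only on $q,\omega,s,\gamma,\beta$.

Let $B$ be the operator in (3) for the limit $\omega$, and let $a=\min_ia_i$. Then $\|B\|\le C$ and
$$B+B^*\ge2aI+H.\tag{7}$$
Expanding the square and using (3), we get
$$\|b-Ax^k\|^2-\|b-Ax^{k+1}\|^2\ge\sum_i\Big(\frac2{\omega_i(k)}-1\Big)\|x_i^{k+1}-x_i^k\|^2.\tag{8}$$

### 3.1 An Estimate for Sums of Vectors

The angle $\varphi$ enters the analysis only through the next lemma.

**Lemma 1** *Let $\hat B$ be $B$ or $B^*$. For all $v_1,\dots,v_n\in X$,*
$$\Big\|\sum_jv_j\Big\|^2\le Cn^\gamma\Big[\sum_j\|v_j\|^2+\Big(\sum_j\|Av_j\|\Big)^2+\sum_{j<l}|\langle\hat Bv_j,v_l\rangle|\Big].$$

*Proof* Put $\psi=\gamma\pi/2$ and let $\Sigma$ be the closed sector $|\arg z|\le\psi$. For complex $x$ and $u_i=A_ix_i$,
$$\langle Bx,x\rangle=\sum_i\Big(\frac{\|x_i\|^2}{\omega_i}-\frac{\|u_i\|^2}2\Big)+\frac{\|Ax\|^2}2+\sum_{i,l}S_{il}\langle u_l,u_i\rangle.$$
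The last sum is imaginary, and the real part is at least $\sum a_i\|x_i\|^2$. The vectors $u_i-Ax/q$ add up to zero. Applying (4) to their coordinates in an orthonormal basis gives
$$|\operatorname{Im}\langle Bx,x\rangle|\le\tan\varphi\sum_ia_i\|x_i\|^2+C\|x\|\|Ax\|.$$
Since $\psi>\varphi$, there is a constant $C_0\ge0$ such that $\langle\hat Bx,x\rangle+C_0\|Ax\|^2\in\Sigma$ for all $x$.

Assume that some $v_j\neq0$, and define
$$\Gamma_{jl}=\langle\hat Bv_j,v_l\rangle+C_0\langle Av_j,Av_l\rangle,\qquad\rho=\sum_{j<l}|\Gamma_{jl}|,\qquad F(z)=\sum_{j\ge l}\Gamma_{jl}z^{j-l}+\frac\rho{\sin\psi}.$$
For $|z|=1$, the choice $x=\sum z^jv_j$ shows that $\sum_{j,l}\Gamma_{jl}z^{j-l}\in\Sigma$. The disc with center $\rho/\sin\psi$ and radius $\rho$ also lies in the convex cone $\Sigma$. Hence $F(z)\in\Sigma$ on the unit circle, and by the Poisson formula also inside it.

As $F(0)>0$, the open mapping theorem shows that $(F/F(0))^{1/\gamma}$ is analytic with positive real part in the open disc. Its modulus is therefore at most $(1+|z|)/(1-|z|)$. Since $\deg F<n$, the maximum principle for $z^{n-1}F(1/z)$ gives, with $r=n/(n+1)$,
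$$|F(1)|\le r^{1-n}\max_{|z|=r}|F(z)|\le\mathrm e\,(2n+1)^\gamma F(0).$$
Finally, $a\|\sum v_j\|^2\le\sum_{j,l}\Gamma_{jl}\le F(1)$, and $F(0)$ is at most $C$ times the bracket in the statement. ∎

### 3.2 The Stationary Iteration

**Lemma 2** *The powers of $W=I-B^{-1}H$ converge strongly to a projector onto $\mathcal N(A)$, and*
$$\|W^k\|\le C,\qquad\|W^k-W^{k+1}\|\le\frac C{k+1},\qquad\|AW^k\|+\|W^kB^{-1}A^*\|\le\frac C{\sqrt{k+1}}.\tag{9}$$
*If $t_1,\dots,t_n$ are positive integers with $t_{j+1}\ge2t_j$, then*
$$\sum_{j<n}\|(W^{t_j}-W^{t_{j+1}})x\|^2+\sum_{j\le n}t_j\|AW^{t_j}x\|^2\le Cn^\gamma\|x\|^2.\tag{10}$$

*Proof* For $|z|>1$ we have $\operatorname{Re}\frac1{z-1}>-\frac12$ and
$$zI-W=(z-1)B^{-1}\Big(B+\frac H{z-1}\Big).$$
By (7), $zI-W$ is invertible and $\|(zI-W)^{-1}\|\le\|B\|/(a|z-1|)$. This is Ritt's condition. By [12], [13], an operator on a complex Banach space that satisfies it has $\sup\|W^k\|<\infty$ and $\sup k\|W^k-W^{k+1}\|<\infty$. These bounds are uniform in $A$, since otherwise an orthogonal direct sum would contradict the same theorem. The remaining part of (9) follows from
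$$\|AW^kx\|^2=\langle B(W^k-W^{k+1})x,W^kx\rangle,$$
$$(W^kB^{-1}A^*)(W^kB^{-1}A^*)^*=(W^k-W^{k+1})(W^kB^{-1})^*.$$
The mean ergodic theorem gives $X=\mathcal N(A)\oplus\overline{\mathcal R(I-W)}$, and by (9) $W^k\to0$ strongly on the second summand.

From (8) with $b=0$ and the Cauchy–Schwarz inequality,
$$\|AW^kv\|\le\|Av\|,\qquad\|(W^l-W^k)v\|\le C\sqrt k\,\|Av\|\quad(l\le k).\tag{11}$$
Consider either the family $T_j=W^{t_j}-W^{t_{j+1}}$ or the family $T_j=\sqrt{t_j}\,AW^{t_j}$, and set $t_{n+1}=2t_n$. By (9) and (11),
$$\|T_j\|\le C,\qquad\|T_jB^{-1}A^*\|\le Ct_j^{-1/2},\qquad\|T_jv\|\le Ct_{j+1}^{1/2}\|Av\|.$$
For the middle bound in the second family, split $W^{t_j}$ into two nearly equal powers.

Given vectors $w_j$, put $v_j=(B^*)^{-1}T_j^*w_j$. Then $\|v_j\|\le C\|w_j\|$ and $\|Av_j\|\le Ct_j^{-1/2}\|w_j\|$. For $j<l$,
$$|\langle B^*v_j,v_l\rangle|=|\langle w_j,T_jv_l\rangle|\le C2^{-(l-j)/2}\|w_j\|\|w_l\|.$$
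Lemma 1 yields $\|\sum T_j^*w_j\|^2\le Cn^\gamma\sum\|w_j\|^2$, and (10) follows by duality. ∎

### 3.3 The Non-Stationary Iteration

Put $m_i(k)=1/\omega_i(k)-1/\omega_i$. Then $B_k-B=\sum_im_i(k)P_i$, where $P_i$ is the projector onto the $i$th block. For the moment we number the cycles from $k=1$ and assume
$$\sup_k|m_i(k)|+V_s(m_i)\le\eta\le a/2,\qquad i=1,\dots,q.\tag{12}$$
The errors $e_k=x^k-x^+$ are iterates for the data $b=0$. With $d_k=e_k-e_{k+1}$ we have $B_kd_k=He_k$, that is,
$$e_{k+1}=We_k+f_k,\qquad f_k=B^{-1}\sum_im_i(k)P_id_k.\tag{13}$$
The aim is to bound the partial sums of $f_k$ by using cancellation among the $d_k$.

Group the cycles into the sets $J_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$, and let $\lambda_j=2^{j/2}\|Ae_{2^j}\|$. By (8), $\|Ae_k\|$ is nonincreasing and
$$\sum_{k\in J_j}\|d_k\|^2\le C2^{-j}\lambda_j^2,\qquad\sum_{k\in J_j}\|d_k\|\le C\lambda_j,\qquad\sum_{k\in J_j}\|Ae_k\|\le2^{j/2}\lambda_j.\tag{14}$$

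For a finite interval $I$ of nonnegative integers, let $\hat I=\bigcup_{j\in I}J_j$. For a sequence $v$ in $X$ define the seminorm
$$\sigma(v;I)=\max_{i,j\in I}\|v_{2^i}-v_{2^j}\|+\max_{j\in I}2^{j/2}\|Av_{2^j}\|,\qquad\sigma(I)=\sigma(e;I).$$
An *$n$-step function* is a linear combination, with coefficients in $[-1,1]$, of the indicators of at most $n$ disjoint intervals of integers. Put
$$\mu(I)=\sup\Big\{n^{-\beta}\Big\|\sum_kc_kd_k\Big\|:\ n\ge1,\ c\text{ an }n\text{-step function supported in }\hat I\Big\}.$$
This quantity is finite and increases with $I$. Both $\sigma$ and $\mu$ are taken to be zero on the empty interval.

**Lemma 3** *Let $c$ be an $n$-step function supported in an interval $\Lambda\subset\hat I$. If $m:\Lambda\to\mathbb R$ satisfies $\sup|m|+V_s(m)\le\eta$, then*
$$\Big\|\sum_{k\in\Lambda}c_km(k)d_k\Big\|\le C\eta n^\beta\mu(I).$$

*Proof* Fix $\nu\ge0$. Run through $\Lambda$, and open a new interval whenever $m$ differs by more than $\eta2^{-\nu/s}$ from its value at the start of the current interval. This creates at most $2^\nu$ intervals. Let $m^{(\nu)}$ equal the starting value on each of them.

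Then $m=m^{(0)}+\sum_\nu(m^{(\nu+1)}-m^{(\nu)})$, where $m^{(0)}$ is a constant of modulus at most $\eta$. The product of $c$ with the $\nu$th difference is $2\eta2^{-\nu/s}$ times an $(n+3\cdot2^\nu)$-step function. Since $\beta<1/s$, we have $\sum_\nu2^{-\nu/s}(n+3\cdot2^\nu)^\beta\le Cn^\beta$. ∎

**Lemma 4** *If $I_1,\dots,I_N$ are disjoint subintervals of $I$, then*
$$\sum_r\sigma(I_r)^2\le CN^\gamma\sigma(I)^2+CN\eta^2\big(\mu(I)^2+\sigma(I)^2\big).$$

*Proof* Let $I=\{j_0,\dots,j_1\}$, $k_0=2^{j_0}$, $k_1=2^{j_1}$ and $z_k=e_k-W^{k-k_0}e_{k_0}$. By (13),
$$z_k=W^{k-1}\sum_{l=k_0}^{k-1}f_l+\sum_{l=k_0}^{k-1}(W^{k-1-l}-W^{k-1})f_l.\tag{15}$$
From (9), considering $l<k/2$ and $l\ge k/2$ separately, $\|W^{k-1-l}-W^{k-1}\|\le Cl/k$. Applying Lemma 3 to the first sum and (14) to the second gives
$$\|z_k\|\le C\eta\big(\mu(I)+\sigma(I)\big),\qquad k_0\le k\le2k_1.\tag{16}$$

Next let $k=2^j$ with $j_0<j\le j_1$. Write $z_k=W^{k/2}z_{k/2}+y_k$, where $y_{k/2}=0$ and $y_{l+1}=Wy_l+f_l$. The difference $g_l=y_l-y_{l+1}$ satisfies $B(g_l+f_l)=Hy_l$, so by (7)
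$$\|Ay_l\|^2-\|Ay_{l+1}\|^2\ge2a\|g_l\|^2+2\langle Bf_l,g_l\rangle\ge-C\|f_l\|^2.$$
Thus $k\|Ay_k\|^2\le C\eta^2\lambda_{j-1}^2$ by (14). Also $\sqrt k\,\|AW^{k/2}z_{k/2}\|\le C\|z_{k/2}\|$ by (9). Consequently
$$\sigma(z;I)\le C\eta\big(\mu(I)+\sigma(I)\big).\tag{17}$$

Now decompose $e=v'+v''+z$, where
$$v_k'=W^{k-k_0}(e_{k_0}-e_{k_1}),\qquad v_k''=W^{k-k_0}e_{k_1}.$$
We have $\|e_{k_0}-e_{k_1}\|\le\sigma(I)$ and $\sqrt{k_0}\,\|Av'_{k_0}\|\le2\sigma(I)$. Hence, by (9), an interval $I_r$ containing $j_0$ has $\sigma(v';I_r)\le C\sigma(I)$.

For $j>j_0$, the times $2^j-k_0$ are at least $2^{j-1}$, and each is at least twice the preceding one. Apply (10) once to the indices that attain the first maximum in $\sigma(v';I_r)$ for the remaining intervals, and once to those that attain the second. This gives $\sum_r\sigma(v';I_r)^2\le CN^\gamma\sigma(I)^2$.

Finally, (11) and $\|Ae_{k_1}\|\le2^{-j_1/2}\sigma(I)$ imply
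$$\sigma(v'';I_r)\le C2^{(\max I_r-j_1)/2}\sigma(I).$$
These numbers have square sum at most $C\sigma(I)^2$. Together with (17), this proves the lemma. ∎

Lemmas 1 and 4 each cost a factor $N^\gamma$ in a squared norm. Cutting a step function into $N$ parts gains $N^{-2\beta}$. Since $\beta>\gamma$, an induction is possible.

**Proposition 2** *There are $K,\eta_0>0$, depending only on $q,\omega,s,\gamma,\beta$, such that (12) with $\eta\le\eta_0$ implies $\mu(I)\le K\sigma(I)$ for every $I$.*

*Proof* We use induction on the number of elements of $I$, the empty interval being trivial. Write $\mu=\mu(I)$ and $\sigma=\sigma(I)$. The integer $N\ge2$ and the numbers $K,\eta_0$ are chosen at the end, and no constant $C$ depends on them.

Let $c$ be an $n$-step function supported in $\hat I$, and let $v=\sum c_kd_k$. By telescoping and (14), the sum of $d_k$ over any subinterval of $\hat I$ has norm at most $C\sigma$. So $\|v\|\le CN\sigma$ if $n\le N$.

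Let $n>N$ and $h=\lceil2\log_2n\rceil$. Cut $\hat I$ into at most $N$ consecutive pieces, each meeting at most $\lceil n/N\rceil$ of the intervals that define $c$. Whenever a piece begins in $J_j$, delete $J_j,\dots,J_{j+h}$ from $\hat I$. What remains of the $r$th piece is $\hat I_r$ for a proper, possibly empty, subinterval $I_r$ of $I$. The nonempty ones satisfy
$$\min I_r\ge h,\qquad\min I_{r'}\ge\max I_r+h\quad(r<r').$$
Put $v_r=\sum_{k\in\hat I_r}c_kd_k$. By (14) and the definition of $\mu$,
$$\Big\|v-\sum_rv_r\Big\|\le CN(h+1)\sigma\le CNn^\beta\sigma,\qquad\|v_r\|\le(2n/N)^\beta\mu(I_r).$$
Telescoping on each interval of $c$, and using that $\|Ae_k\|$ is nonincreasing,
$$\|Av_r\|\le2n\,2^{-(\min I_r)/2}\sigma\le2\sigma.$$
Furthermore, $B_kd_k=He_k$ gives
$$Bv_r=A^*\sum_{k\in\hat I_r}c_kAe_k-\sum_iP_i\sum_{k\in\hat I_r}c_km_i(k)d_k.$$
By (14), the sum following $A^*$ has norm at most $C2^{(\max I_r)/2}\sigma$. By Lemma 3, the second term has norm at most $C\eta n^\beta\mu$. Since $n2^{-h/2}\le1$, we obtain
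$$|\langle Bv_r,v_{r'}\rangle|\le C\sigma^2+C\eta n^{2\beta}\mu^2,\qquad r<r'.$$
Lemma 1, applied to the $v_r$, now yields
$$n^{-2\beta}\|v\|^2\le CN^{\gamma-2\beta}\sum_r\mu(I_r)^2+CN^3(\sigma^2+\eta\mu^2).$$
Insert the induction hypothesis $\mu(I_r)\le K\sigma(I_r)$ and use Lemma 4. Taking the supremum over $c$ and $n$, including $n\le N$, we find a constant $C_1\ge1$ such that
$$\mu^2\le C_1N^{2\gamma-2\beta}K^2\sigma^2+C_1N^3\sigma^2+C_1N^3(\eta+K^2\eta^2)(\mu^2+\sigma^2).$$
Choose $N$ with $C_1N^{2\gamma-2\beta}\le1/8$, then $K^2=8C_1N^3$, and then $\eta_0\le a/2$ with $C_1N^3(\eta_0+K^2\eta_0^2)\le1/2$. It follows that $\mu^2\le(K^2/2+1)\sigma^2\le K^2\sigma^2$. ∎

*Proof of Theorem 1(a)* First assume (12) with $\eta\le\eta_0$, and take $I=\{0,\dots,j\}$. Then $e_k=W^{k-1}e_1+z_k$. By (9), (17) and Proposition 2,
$$\sigma(I)\le C\|e_1\|+C\eta(K+1)\sigma(I).$$
After decreasing $\eta_0$, we get $\sigma(I)+\mu(I)\le C\|e_1\|$ for all $j$. Then (16) gives $\|e_k\|\le C\|e_1\|$ for all $k$.

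Let $\eta(l)$ be the largest left side of (12) when the sequences are restricted to $k\ge l$. We have $\eta(l)\to0$. Indeed, $m_i(k)\to0$, the quantity $V_s^s$ is superadditive over adjacent intervals, and its value on $[1,l]$ tends to its finite total value.

Lemma 3 gives $\|\sum_{k=l}^{l'}f_k\|\le C\eta(l)\|e_1\|$, so $f=\sum_kf_k$ exists. The second sum in (15), with $k_0=1$, has norm at most
$$\frac Ck\sum_{2^j<k}2^j\eta(2^j)\|e_1\|\longrightarrow0.$$
By Lemma 2, $e_k$ therefore tends to $\lim_kW^k(e_1+f)\in\mathcal N(A)$. So $x^k$ tends to a least squares solution.

For a general sequence in $\mathcal V$, choose $l_0$ with $\eta(l_0)\le\eta_0$. The argument above applies to the iteration started at any cycle $l\ge l_0$. Each inner step of the finitely many earlier cycles multiplies the norm of the error by at most $1+2\sqrt q$. This proves (6). ∎

### 3.4 Some Special Cases

For matrices, the SOR, Cimmino and BICAV weights satisfy (2), see [2, Section 3.3].

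*Monotone parameters.* If every $\omega_i(k)$ is eventually monotone with limit in $(0,2)$, then $V_1$ is finite. Since $s_*>1$, Theorem 1(a) applies for all $q$, however slowly the limit is approached.

*One or two blocks.* Here $s_*=\infty$, so finite $s$-variation for any $s$ is enough.

*A common limit.* If $q\ge3$ and all $\omega_i$ equal $\omega$, then (5) becomes
$$s_*=\frac{\pi}{2\arctan\big(\frac\omega{2-\omega}\cot\frac\pi q\big)}.$$
For $\omega=1$ this is $q/(q-2)$. Some values, rounded to two decimals, are:

| | $\omega=0.5$ | $\omega=1$ | $\omega=1.5$ |
|---|---|---|---|
| $q=3$ | 8.26 | 3 | 1.5 |
| $q=4$ | 4.88 | 2 | 1.26 |
| $q=10$ | 1.97 | 1.25 | 1.07 |

## 4 Divergence at the Critical Exponent

Let $q\ge3$, so that $0<\alpha<1$. It suffices to prove Theorem 1(b) for $s=1/\alpha$.

If the parameters are frozen and $b=0$, the iteration for a matrix $A$, started at $y$, converges by part (a). By (3), its limit $y_\infty$ is the unique solution of
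$$y_\infty\in\mathcal N(A),\qquad B(y-y_\infty)\perp\mathcal N(A).\tag{18}$$
We build a chain of such oblique projections that amplifies a vector. The following proposition is proved in Appendix A.

**Proposition 3** *Let $\eta,R>0$. There are a finite-dimensional space $\mathcal H$, real numbers $m_0,\dots,m_{n-1}$, and vectors $y_0,\dots,y_n\in\mathcal H^q$, the $q$ blocks of each adding up to zero, such that*
$$V_{1/\alpha}(0,m_0,\dots,m_{n-1},0)\le\eta,\qquad\|y_n\|>R\|y_0\|>0,$$
$$\big\langle((1+m_j)Q+S)(y_j-y_{j+1}),\,y_l\big\rangle=0,\qquad0\le j<l\le n.\tag{19}$$

*Proof of Theorem 1(b)* For $|m|\le1/2$ define $\omega[m]\in(0,2)^q$ by
$$1/\omega_i[m]=1/2+(1+m)a_i.$$
This is a Lipschitz function of $m$ with $\omega[0]=\omega$. Its components are equal if those of $\omega$ are.

Take the data of Proposition 3 with $\eta\le1/2$. Let $\Pi_j$ be the orthogonal projector onto the complement of $Z_j=\operatorname{span}\{y_j,\dots,y_n\}$, where $Z_{n+1}=\{0\}$. On $\mathcal H^q$ define
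$$A^\varepsilon x=\Big(\sum_ix_i,\ \varepsilon_1\Pi_1x,\ \dots,\ \varepsilon_{n+1}\Pi_{n+1}x\Big),$$
and use the SOR weights. If $\sum\varepsilon_j^2\le1$, then $I\le(A_i^\varepsilon)^*A_i^\varepsilon\le2I$. The operator in (3) depends continuously on $\varepsilon$. For $\varepsilon=0$ and parameters $\omega[m]$ it equals $(1+m)Q+S+\frac12\mathbf 1\mathbf 1^T$, whose symmetric part is positive definite.

Suppose that the parameters of finitely many initial cycles are prescribed. We claim that for every $j\le n$ and $\tau>0$ one can choose $\varepsilon_1,\dots,\varepsilon_j\in(0,\tau)$, with the other $\varepsilon_l$ zero, so that the following holds. The prescribed cycles, followed by suitable positive numbers of cycles with $\omega[m_0],\dots,\omega[m_{j-1}]$ in turn, carry $y_0$ to within $\tau$ of $y_j$.

For $j=0$ this holds because $A^0y_0=0$. Assume it for $j$, with a tolerance $\tau'<\tau$. Choose $\varepsilon_{j+1}\in(0,\tau')$ so small that the same finite run ends within $2\tau'$ of $y_j$. Now $\mathcal N(A^\varepsilon)=Z_{j+1}$, and further cycles with $\omega[m_j]$ approach the solution of (18). For this fixed null space, that solution is continuous in $(B,y)$. By (19) it equals $y_{j+1}$ when $y=y_j$ and $B$ has its value at $\varepsilon=0$. A sufficiently small $\tau'$ thus gives the claim for $j+1$.

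Use the claim with $j=n$ and small $\tau$, and then take $\varepsilon_{n+1}>0$ small. We obtain a matrix of full column rank, and a finite continuation of the prescribed parameters, for which the whole run amplifies $y_0$ by more than $R$.

Perform this construction for $t=1,2,\dots$ with $\eta=2^{-t}$ and $R=t$. At each stage, treat all the parameters chosen so far as prescribed. This produces matrices $A^{(t)}$ and a single sequence $\omega(k)=\omega[m(k)]$. Repeating terms does not change the variation, so the triangle inequality gives $V_{1/\alpha}(m)\le\sum_t2^{-t}$. Also $m(k)\to0$. Hence the sequence lies in $\mathcal V$.

Since $\|x\|\le\|x\|_M\le\sqrt2\,\|x\|$, the matrices $A^{(t)}$ rule out a uniform constant in (6). The operator with blocks $A_i=\bigoplus_tA_i^{(t)}$ is injective and satisfies $I\le A_i^*A_i\le2I$. For this operator the linear maps $x^0\mapsto x^k$ are not uniformly bounded. The Banach–Steinhaus theorem provides an $x^0$ with unbounded iterates. ∎

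## 5 Loping and Noisy Data

In the loping method BCI-L of [2], a block update is skipped when its norm does not exceed a threshold. We allow a threshold $\tau_k$ that depends on the cycle.

**Corollary 1** *Under the assumptions of Theorem 1(a) the following hold.*

*(i) If $\sum_k\tau_k<\infty$, the loping iterates converge in norm to a least squares solution.*

*(ii) Let $x_\delta^k$ be the BCI iterates from $x^0$ for data with $\|b^\delta-b\|\le\delta$. If $k(\delta)\to\infty$ and $\delta^2k(\delta)\to0$ as $\delta\to0$, then $x_\delta^{k(\delta)}$ tends to the limit of the noise-free iteration.*

*Proof* (i) Let $U(k,l)$ be the map $e_l\mapsto e_k$ of Algorithm BCI. Skipping an update is the same as performing it and adding a perturbation of norm at most $\tau_k$. Hence the loping errors are
$$U(k,0)e_0+\sum_{l<k}U(k,l+1)g_l,\qquad\|g_l\|=O(\tau_l).$$
By Theorem 1(a), the $U(k,l)$ are uniformly bounded, and for each $l$ they converge strongly to an operator with range in $\mathcal N(A)$. Dominated convergence proves the claim.

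(ii) The difference $x_\delta^k-x^k$ is the BCI iterate for the data $b^\delta-b$, started at zero. By (8) and the Cauchy–Schwarz inequality, its norm is $O(\delta\sqrt k)$. ∎

## 6 Conclusion

For cyclic block-column iteration with parameters tending to $\omega\in(0,2)^q$, finite $s$-variation guarantees convergence on all problems that have a least squares solution exactly when $s<s_*(\omega)$. The same threshold decides whether error amplification is always bounded uniformly over matrices. The analysis does not cover parameters tending to $0$ or $2$, flagging, or non-cyclic control.

## Appendix A: Proof of Proposition 3

We work in complex $L^2$ of the unit circle with normalized measure. The Hardy space is denoted by $H^2$, and $P_{\ge n}$, $P_{<n}$ are the projectors onto the indicated Fourier modes. We fix an integer $N$ and let $n\to\infty$. The constants $c,C>0$ depend only on $\alpha$, while $O(\cdot)$ and $o(\cdot)$ may also depend on $N$ and $\eta$.

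**The parameters.** Put $\xi_\nu=2^{-\nu}$ and
$$\chi_j=\sum_{\nu=1}^N\xi_\nu^{-\alpha}\cos(\xi_\nu j),\qquad m_j=\eta n^{-\alpha}\chi_j.$$
We have
$$|\chi_j-\chi_l|\le\sum_\nu2^{\nu\alpha}\min(2,2^{-\nu}|j-l|)\le C|j-l|^\alpha,$$
and $\delta:=\max_j|m_j|=O(n^{-\alpha})$. Hence $V_{1/\alpha}(0,m_0,\dots,m_{n-1},0)\le C\eta$ for large $n$. The factor $C$ is harmless because $\eta$ is arbitrary.

**The weight.** The function
$$\Phi(z)=\frac1{2N}\sum_{\nu,\pm}\xi_\nu^2\,\frac{1+z\mathrm e^{\pm\mathrm i\xi_\nu}}{1-z\mathrm e^{\pm\mathrm i\xi_\nu}}=\frac1N\sum_{\nu=1}^N\frac{\xi_\nu^2(1-z^2)}{1-2z\cos\xi_\nu+z^2}$$
has positive real part in the unit disc. It satisfies $|\Phi(z)|\le3|1-z|$ in a neighborhood of $1$ that depends on $N$. Expanding at the simple poles gives
$$\Phi(z)^\alpha=\sum_{\nu,\pm}(\xi_\nu^2/N)^\alpha(1-z\mathrm e^{\pm\mathrm i\xi_\nu})^{-\alpha}+\Psi(z),\tag{20}$$
with $\Psi$ bounded and analytic in the disc. Let $\varrho=1-1/n$ and $F(z)=\Phi(\varrho z)^\alpha$. On the circle, $|\arg F|\le\varphi$ and $|F|=O(n^\alpha)$. Also $\int\operatorname{Re}F=F(0)\le1$. Define
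$$\mathfrak a_m(x,y)=\int(\bar F+m\operatorname{Re}F)\,x\bar y,\qquad\|x\|_F^2=\int\operatorname{Re}F\,|x|^2.$$

**The chain of projections.** Let $g=\operatorname{Re}F/\bar F$ on the circle. Then $|g|\le1$. The Schwarz–Pick inequality gives $|F'/F|\le2n$, and so $|g'|\le2n$. For complex $|m|\le1/2$ put
$$E_m=\exp\big(-P_{\ge1}\log(1+mg)\big).$$
This function is analytic in the disc with $E_m(0)=1$. The product $(\bar F+m\operatorname{Re}F)E_m=\bar F(1+mg)E_m$ has no positive Fourier modes. Therefore
$$\mathfrak a_m(z^jE_m,y)=0\qquad\text{for all }y\in z^{j+1}H^2.\tag{21}$$

For smooth $h$ one has $\|P_{\ge1}h\|_\infty\le C\log n\,\|h\|_\infty+\|h'\|_2/n$. To see this, use the Dirichlet kernel for the modes up to $n^2$ and the Cauchy–Schwarz inequality for the rest. Thus $\|E_m\|_\infty\le C$ for $|m|\le1/\log n$, and Cauchy's estimates in $m$ give
$$E_m=1+\sum_{p\ge1}m^pE^{(p)},\qquad\|E^{(p)}\|_\infty\le C(\log n)^p,\qquad E^{(1)}=-P_{\ge1}g.$$
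On polynomials $t=\sum_{j<n}t_jz^j$ define
$$Tt=\sum_{j<n}t_jz^j(E_{m_j}-1)=\sum_{p\ge1}E^{(p)}\sum_{j<n}m_j^pt_jz^j.$$
The $L^2$ operator norm of $T$ is $O(\delta\log n)$, and the terms with $p\ge2$ contribute $O(\delta^2\log^2n)$. For large $n$ we may therefore set
$$x_0=\sum_{j<n}z^j,\qquad t=(I+P_{<n}T)^{-1}x_0,\qquad x_{j+1}=x_j-t_jz^jE_{m_j}.$$
Then $x_n=-P_{\ge n}Tt$, and $x_j=x_n+\sum_{j\le l<n}t_lz^lE_{m_l}$ lies in $z^jH^2$. By (21),
$$\mathfrak a_{m_j}(x_j-x_{j+1},x_l)=0,\qquad j<l.\tag{22}$$
With $\chi(z)=\sum_{j<n}\chi_jz^j$, the expansion of $T$ gives
$$x_n=\eta n^{-\alpha}P_{\ge n}(g\chi)+\zeta,\qquad\|\zeta\|_2=O(\sqrt n\,\delta^2\log^2n).$$
Since $|F|=O(n^\alpha)$ and $\delta=O(n^{-\alpha})$, it follows that $\|\zeta\|_F=o(n^{(1-\alpha)/2})$.

**The amplification.** Away from $z=1$ we have $x_0=O(1)$. Near $z=1$, at $z=\mathrm e^{\mathrm i\theta}$, we have $|F|\le C(|\theta|+1/n)^\alpha$ and $|x_0|\le C\min(n,1/|\theta|)$. So, for large $n$,
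$$\|x_0\|_F^2\le Cn^{1-\alpha}.\tag{23}$$

We test $x_n$ against $w=\sum_{l=n}^{2n-1}\chi_lz^l$. Choose small disjoint arcs around the $2N$ points $\mathrm e^{\pm\mathrm i\xi_\nu}$, independently of $n$. Outside these arcs $w=O(1)$. On an arc belonging to $\xi_\nu$, the integral of $|w|^2$ is at most $n\xi_\nu^{-2\alpha}+O(1)$, and (20) gives $|F|\le(\xi_\nu^2n/N)^\alpha+O(1)$. Hence, for large $n$,
$$\|w\|_F^2\le CN^{1-\alpha}n^{1+\alpha}.\tag{24}$$

Multiplication by $\bar F$ does not raise frequencies, and $w\in z^nH^2$. Therefore
$$\mathfrak a_0(P_{\ge n}(g\chi),w)=\int\operatorname{Re}F\,\chi\bar w=\frac12\int F\chi\bar w.$$
Insert (20) in $\int F\chi\bar w$. The term $\Psi$ contributes $O(n)$. The other terms contribute
$$\sum_{j=0}^{n-1}\sum_{l=n}^{2n-1}\kappa_{l-j}\,\chi_j\chi_l\sum_{\nu,\pm}(\xi_\nu^2/N)^\alpha\,\mathrm e^{\pm\mathrm i\xi_\nu(l-j)},$$
where the $\kappa_k$ are the Taylor coefficients of $(1-\varrho z)^{-\alpha}$. They decrease with $k$, and $ck^{\alpha-1}\le\kappa_k\le Ck^{\alpha-1}$ for $1\le k\le2n$.

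Expand the cosines in $\chi_j\chi_l$ into exponentials. A term that oscillates in $j$ or in $l$ contributes $O(n^\alpha)$, by summation by parts in that variable. Exactly $2N$ terms do not oscillate, and each equals $\frac14N^{-\alpha}\sum_{j,l}\kappa_{l-j}$. Thus, for large $n$,
$$|\mathfrak a_0(P_{\ge n}(g\chi),w)|\ge cN^{1-\alpha}n^{1+\alpha}.$$
Combine this with $|\mathfrak a_0(x,w)|\le\|x\|_F\|w\|_F/\cos\varphi$, with (23) and (24), and with the bound on $\zeta$. For large $n$ we obtain
$$\|x_n\|_F\ge c\,\eta N^{(1-\alpha)/2}\|x_0\|_F.$$
The factor exceeds $R$ if $N$ was chosen large enough.

**Passage to block vectors.** By (4), after conjugation if necessary, there is $u\in\mathbb C^q$ with $\sum u_i=0$, $u^*Qu=1$ and $u^*Su=\mathrm i\tan\varphi$. The functions $p_\pm=\frac12(\operatorname{Re}F\mp\cot\varphi\,\operatorname{Im}F)$ are nonnegative. Define $\mathcal Jx\in(L^2\oplus L^2)^q$ by
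$$(\mathcal Jx)_i=\big(u_i\sqrt{p_+}\,x,\ \bar u_i\sqrt{p_-}\,x\big).$$
The blocks of $\mathcal Jx$ add up to zero, and
$$\|\mathcal Jx\|=\|u\|_2\|x\|_F,\qquad\langle((1+m)Q+S)\mathcal Jx,\mathcal Jy\rangle=\mathfrak a_m(x,y).$$
Put $y_j=\mathcal Jx_j$. Let $\mathcal H$ be the real span of all their blocks, equipped with the real part of the inner product. Then $\|y_n\|>R\|y_0\|>0$, and (22) gives (19). ∎
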